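# SHORT REGIMES: LEDERMANN'S BOUND ON THE DURATION NEEDED TO LEARN A POPULATION OF LINEAR GAUSSIAN CAUSAL MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A multivariate time series may pass through many regimes, each with its own causal model. The guarantee of CASTOR assumes that every regime supplies enough data. We ask how far this assumption can be weakened when the number of regimes is unrestricted and the target is the distribution of the models across regimes. We work in CASTOR's linear model with $d\ge2$ variables and standard Gaussian noise. Nonzero weights are bounded and bounded away from zero, and causal orders may vary freely. Without lagged links, the distribution of the weighted graphs can be estimated uniformly consistently from one unsegmented series if and only if the minimum regime duration is at least $\lceil(2d+1-\sqrt{8d+1})/2\rceil$. This is Ledermann's bound from factor analysis. For the unweighted graphs, one sample per regime suffices. With $L$ lags, $d\ge4L+2$, and stable regimes drawn independently for blocks of known length, the shortest identifying duration lies between $(L+1)d-\sqrt{(4L+2)d}$ and $(L+1)d+L$. Below our lower bounds, two mutually singular distributions of weights generate exactly the same law of the series.

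## 1 INTRODUCTION

The causal relations in a Multivariate Time Series (MTS) often change during the recording. CASTOR (Rahmani & Frossard, 2025) models this by regimes with unknown boundaries. Each regime lasts at least $\zeta$ samples and has its own temporal causal graph. The guarantee for CASTOR's score concerns a fixed number $K$ of regimes, each observed for long enough.

Neither condition is automatic. A longer recording may bring more regimes without making any of them longer, and a recurring state may return with different weights. An individual regime of bounded length cannot then be estimated consistently. One can still hope to pool the regimes and learn the fraction of time spent under each kind of causal model. This raises the question of how short the regimes may be.

Existing results do not settle it. Finite Gaussian mixtures are identifiable from single samples (Yakowitz & Spragins, 1968), but this gives no guarantee that is uniform in $K$. General mixtures are identifiable from groups of $2K-1$ samples (Vandermeulen & Scott, 2019), a number that grows with $K$. Without lags, $d$ samples per regime suffice by uniqueness of Laplace transforms. That argument does not use the unit noise variances, on which the identifiability of CASTOR's linear graphs rests.

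We find the exact answer without lags and its leading term with lags. We consider linear regimes with standard Gaussian noise whose nonzero weights are bounded and bounded away from zero. Our contributions are as follows:

- **A lower bound.** For $d\ge4L+2$ and $\zeta\le(L+1)d-\sqrt{(4L+2)d}$, the distribution of the weights is not identifiable, even if the regime boundaries and a common graph are revealed.
- **The exact threshold for $L=0$.** Ledermann's bound is necessary and sufficient. It remains sufficient for one series with unknown boundaries, unequal durations and conflicting causal orders. It remains necessary when a series of length $T$ has only polylogarithmically many distinct regimes.
- **An upper bound with lags.** For stable regimes drawn independently for blocks of known length, $\zeta=(L+1)d+L$ suffices for identification.
- **A gap between structure and strength.** In the same block model, $\zeta=1$ already identifies the probability of every temporal graph.

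## 2 FRAMEWORK

Fix $d\ge2$ and a maximum lag $L\ge0$. Observations $X_t\in\mathbb R^d$ are row vectors.

**Structural Equation Models (SEMs).** A regime is a tuple $G=(G_0,\dots,G_L)$ of $d\times d$ matrices, where the nonzero entries of $G_0$ form a directed acyclic graph (DAG). While it is active,
$$X_t=X_tG_0+\sum_{\tau=1}^LX_{t-\tau}G_\tau+\epsilon_t,\qquad \epsilon_t\sim\mathcal N(0,I)\ \text{independently}.\tag{1}$$
The *graph* of $G$ is its pattern of nonzero entries. We count regimes with different weights as different, even when their graphs agree. A *complete* temporal DAG has all lagged edges and all instantaneous edges compatible with one order. It has $P=Ld^2+\binom d2$ weights.

Put $A_0=I-G_0$, $A_\tau=-G_\tau$ for $\tau\ge1$, and $A(z)=\sum_\tau A_\tau z^\tau$. Acyclicity gives $\det A_0=1$. The regime is *stable* if $\det A(z)\ne0$ for $|z|\le1$. This is automatic for $L=0$.

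Let $x=(x_{1-L},\dots,x_\zeta)$. The density of a block of $\zeta$ samples, given its history, is
$$p_G(x)=(2\pi)^{-\zeta d/2}e^{-Q_G(x)/2},\qquad Q_G(x)=\sum_{t=1}^\zeta\Big|\sum_{\tau=0}^Lx_{t-\tau}A_\tau\Big|^2.\tag{2}$$

**Definition 1** *(Admissible law). For $0<\beta_0<\beta_1$, let $\mathcal W(\beta_0,\beta_1)$ be the compact set of regimes whose nonzero weights have modulus in $[\beta_0,\beta_1]$. A probability measure is admissible if its support is a compact set of stable regimes in some $\mathcal W(\beta_0,\beta_1)$.*

**Definition 2** *(Equivalence). A compactly supported finite signed measure $\nu$ on regimes is $\zeta$-null if $\int p_G(x)\,d\nu(G)=0$ for every $x$. Two laws are $\zeta$-equivalent if their difference is $\zeta$-null. We write $\zeta^*(d,L)$ for the least $\zeta\ge1$ such that $\zeta$-equivalent admissible laws are equal.*

Suppose that, from a fixed initial condition, each consecutive block of length $\zeta$ draws its regime independently from $\mu$. Two laws $\mu$ then generate the same law of the MTS exactly when they are $\zeta$-equivalent. Indeed, $\int p_G\,d\mu$ is the transition density between blocks. It is continuous, and histories have an everywhere positive density after $L$ steps.

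Integrating out the last sample shows that a $\zeta$-null measure is also null for shorter blocks. Integrating out all samples shows that it has total mass zero.

Our threshold is
$$\zeta_0(d,L)=(L+1)d-q^*,\qquad q^*=\max\Big\{q\in\mathbb N:\binom{q+1}2\le(2L+1)d\Big\}.\tag{3}$$

## 3 NULL MEASURES OF POOLED REGIMES

This section presents the three lemmas behind our results.

### 3.1 SHORT BLOCKS SATISFY A DIFFERENTIAL EQUATION

For $L=0$, the block density depends on the data through a Gram matrix of rank at most $\zeta$. For $\zeta\le d$, these matrices form a set of dimension $\zeta d-\binom\zeta2$. This is smaller than the number of weights exactly when $\zeta<\zeta_0(d,0)$. We extend the count to overlapping lag windows and turn the deficit into an exact identity.

**Lemma 1** *Let $d\ge4L+2$ and $\zeta=\zeta_0(d,L)-1\ge1$. Let $w\in\mathbb R^P$ be the weights of a complete temporal DAG. There is a nonzero linear differential operator $\mathcal D$ in $w$, with polynomial coefficients, such that $\mathcal Dp_w(x)=0$ for all $w$ and $x$.*

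### 3.2 DIFFERENT GRAPHS DO NOT CANCEL

The lower bound $\beta_0$ creates gaps in the values of certain conditional variances and regression coefficients. These gaps split a null measure into null pieces.

**Lemma 2** *Let $\zeta\ge1$ and let $\nu$ be $\zeta$-null and supported in $\mathcal W(\beta_0,\beta_1)$. Its restriction to the regimes with any given graph is $\zeta$-null.*

### 3.3 A UNIQUENESS CRITERION

A dimension count cannot prove uniqueness. For that we use the following criterion.

**Lemma 3** *Let $\Omega\subset\mathbb R^P$ be open, and let $H$ be a real-analytic map from $\Omega$ to the real symmetric $n\times n$ matrices. Suppose there are $x_0\in\mathbb R^n$ and $c>0$ such that, for all $y,y'\in\Omega$,*
$$|(H(y)-H(y'))x_0|\ge c|y-y'|,\qquad \nabla_y\big(x_0^\top H(y)x_0\big)\ne0.\tag{4}$$
*If a finite signed measure $\nu$ with compact support in $\Omega$ satisfies $\int e^{-x^\top H(y)x/2}d\nu(y)=0$ for every $x\in\mathbb R^n$, then $\nu=0$.*

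## 4 THEORETICAL GUARANTEES

We begin with the obstruction, which is present in every open set of weights.

**Theorem 1** *Let $d\ge4L+2$ and $1\le\zeta<\zeta_0(d,L)$. Let $O$ be a nonempty open set of weights of a complete temporal DAG. There are two mutually singular, $\zeta$-equivalent probability measures with compact support in $O$.*

*Proof.* See Appendix A.

Taking $O$ to consist of small positive weights makes both laws admissible. The next theorem gives the converse statements.

**Theorem 2** *Let $\zeta\ge1$, and let $\mu,\mu'$ be admissible and $\zeta$-equivalent.*

*(a) They give the same probability to every temporal graph.*

*(b) If $L=0$ and $\zeta\ge\zeta_0(d,0)$, then $\mu=\mu'$.*

*(c) If $L\ge1$ and $\zeta\ge(L+1)d+L$, then $\mu=\mu'$.*

*Proof.* See Appendix B.

Solving the quadratic inequality in Eq (3) gives the announced bounds.

**Corollary 2.1** *For $d\ge2$,*
$$\zeta^*(d,0)=\Big\lceil\frac{2d+1-\sqrt{8d+1}}2\Big\rceil .$$
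*For $L\ge1$ and $d\ge4L+2$,*
$$(L+1)d-\sqrt{(4L+2)d}<\zeta^*(d,L)\le(L+1)d+L.$$

In practice, CASTOR reports only the edges whose weights exceed a cutoff. The frequencies of such graphs are subject to the full threshold.

**Corollary 2.2** *Let $L=0$, let $c>0$, and let $\mathcal G$ be any DAG. Consider the probability that the edges with weight of modulus greater than $c$ form $\mathcal G$. It agrees for all pairs of $\zeta$-equivalent admissible laws if and only if $\zeta\ge\zeta_0(d,0)$.*

*Proof.* See Appendix A.3.

We now return to a deterministic, unknown partition. Let $L=0$ and fix $0<\beta_0<\beta_1$. Let $\mathcal C_T(\zeta)$ consist of the sequences $G(1),\dots,G(T)$ in $\mathcal W(\beta_0,\beta_1)$ whose maximal constant runs all have length at least $\zeta$. Define
$$\mu_T=\frac1T\sum_{t=1}^T\delta_{G(t)},\qquad \mathcal R_T(\zeta)=\inf_{\hat\mu}\sup_{\mathcal C_T(\zeta)}\mathbb E\,W_1(\hat\mu,\mu_T).$$
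Here $W_1$ is the Wasserstein distance. The estimator knows $\zeta,\beta_0,\beta_1$ and observes only $X_1,\dots,X_T$.

**Theorem 3** *Let $L=0$, and fix $d\ge2$ and $\zeta\ge1$.*

*(a) If $\zeta\ge\zeta_0(d,0)$, then $\mathcal R_T(\zeta)\to0$.*

*(b) If $\zeta<\zeta_0(d,0)$, then $\liminf_T\mathcal R_T(\zeta)>0$. This remains true if sequences may take at most $C(\log T)^{d(d-1)/2}$ distinct values, for a suitable constant $C$.*

*(c) For every $\zeta\ge1$, the fraction of time spent under each graph can be estimated consistently, uniformly over $\mathcal C_T(\zeta)$.*

*Proof.* See Appendix C.

These results do not contradict a guarantee for fixed $K$. They identify the durations at which a guarantee can be made uniform in $K$.

## 5 EXAMPLES

### 5.1 FOUR VARIABLES AND ONE SAMPLE

Take $d=4$, $L=0$, $\zeta=1$, and the order $1,2,3,4$. Write $r_j=x_j-\sum_{i<j}w_{ij}x_i$ for the residuals. Both $\partial_{13}\partial_{24}p_w$ and $\partial_{14}\partial_{23}p_w$ equal $x_1x_2r_3r_4p_w$. Thus we may take
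$$\mathcal D=\partial_{13}\partial_{24}-\partial_{14}\partial_{23}.$$
For a smooth bump function $\chi$ of integral one, the measure $\nu=(\mathcal D\chi)\,dw$ is null. Integration by parts gives
$$\int(w_{13}w_{24}-w_{14}w_{23})\,d\nu=2.$$
So even the covariance matrix of the edge weights is not identified. By Theorem 2, two samples identify their whole distribution.

### 5.2 LARGER GRAPHS

Table 1 evaluates our bounds at graph sizes used in CASTOR's experiments. The regimes in those experiments last several hundred samples, well above these limits.

| $d$ | Graph frequencies, any $L$ | Weights, $L=0$ | Weights, $L=1$ |
|---|---|---|---|
| 10 | 1 | 6 | 13 to 21 |
| 20 | 1 | 15 | 30 to 41 |
| 40 | 1 | 32 | 65 to 81 |

Table 1: Shortest identifying duration for admissible laws.

## 6 RELATED WORKS

**Causal discovery with regimes.** Peters & Bühlmann (2014) identify a single equal-variance DAG. Chen et al. (2019) order its variables by conditional variances, an idea used in Lemma 2. Varambally et al. (2024) prove identifiability for finite mixtures of equal-variance structural autoregressions. Balsells-Rodas et al. (2026) and Hulsman et al. (2026) treat switching models with several lags and with instantaneous effects, respectively. These mixture and switching results concern finitely many regimes. Guo et al. (2023) allow a continuum of environments, but assume a common graph and independently drawn mechanisms. We require neither.

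**Grouped samples and random coefficients.** Vandermeulen & Scott (2019) show that $2K-1$ is the sharp group size for unrestricted $K$-component mixtures. The closest precedents for our question are in econometrics. Beran & Millar (1994) identify the coefficient distribution of a single regression and estimate it by minimum distance. Hoderlein et al. (2017) and Masten (2018) show that the joint coefficient distribution in triangular and simultaneous systems can be unidentified from one observation per unit. To our knowledge, the number of observations that restores identification in an equal-variance DAG had not been determined.

**Sources of the techniques.** The dimension count for $L=0$ is that of Ledermann (1937); see Drton et al. (2007) for its algebraic theory. Obtaining a differential equation by counting derivatives is a classical argument associated with Hilbert's thirteenth problem. The operator in Section 5.1 is that of John (1938). Lemma 3 follows the method of Boman & Quinto (1987) for analytic Radon transforms, in the Gaussian wave packet form of Frigyik et al. (2008). In our setting the wave packet integral can be evaluated exactly.

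## 7 CONCLUSION

For instantaneous linear models with unit Gaussian noise and admissible weights, pooling arbitrarily many regimes works exactly from Ledermann's bound onward. This saves about $\sqrt{2d}$ samples over the elementary bound $d$. Graph frequencies need only one sample. With lags, we have determined the identifying duration up to $O(\sqrt{Ld})$ when $d\ge4L+2$. Its exact value remains open, as does estimation with lags and unknown boundaries. Our consistency proof gives no explicit rate.

## A THE LOWER BOUND

### A.1 PROOF OF LEMMA 1

Put $m=(L+1)d$ and $q=q^*+1$, so that $\zeta=m-q$. The assumption $d\ge4L+2$ gives $\binom{d+1}2>(2L+1)d$. Hence $q\le d$ and $\zeta\ge Ld$. Define
$$Y_t=(x_t,\dots,x_{t-L}),\qquad S(x)=\sum_{t=1}^\zeta Y_t^\top Y_t .$$
The form $Q_w(x)$ is linear in $S(x)$, with coefficients polynomial in $w$.

**Step 1: the differential of $S$ has generic rank less than $P$.** Its rank at $x$ is $\binom{m+1}2-\dim\mathcal K_x$, where $\mathcal K_x$ is the space of symmetric matrices $\Gamma$ such that $\sum_tY_t\Gamma Y_t^\top$ has zero gradient at $x$. We exhibit two subspaces of $\mathcal K_x$.

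Write $v_t=(x_t,\dots,x_{t-L+1})$. For generic $x$, the vectors $v_0,\dots,v_{\zeta-1}$ span $\mathbb R^{Ld}$. It suffices to check this at one point. For $L\ge1$, take $x_{(j-1)L}=e_j$ for $1\le j\le d$ and all other samples zero. Then $v_0,\dots,v_{Ld-1}$ are the standard basis vectors. Fix a generic $x$.

*First subspace.* Choose a $q\times m$ matrix $N=(N_0,\dots,N_L)$ with independent rows orthogonal to every $Y_t$. Its first block $N_0$ has rank $q$. Otherwise, a nonzero combination of the rows would give a nonzero vector orthogonal to every $v_{t-1}$. The matrices $N^\top\Lambda N$, with $\Lambda$ symmetric, annihilate every $Y_t^\top$. They form a subspace of $\mathcal K_x$ of dimension $\binom{q+1}2$.

*Second subspace.* For symmetric $Z$ of size $Ld$, put
$$\Gamma_Z=\operatorname{diag}(Z,0_d)-\operatorname{diag}(0_d,Z).$$
Reading along block diagonals shows that $Z\mapsto\Gamma_Z$ is injective. The associated sum telescopes:
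$$\sum_tY_t\Gamma_ZY_t^\top=v_\zeta Zv_\zeta^\top-v_0Zv_0^\top .$$
Thus $\Gamma_Z\in\mathcal K_x$ whenever $v_0Z=v_\zeta Z=0$. This gives a subspace of dimension at least $\binom{Ld+1}2-2Ld$. It is zero when $L=0$.

*The subspaces meet trivially.* Suppose $\Gamma_Z=N^\top\Lambda N$. For any $u,u'\in\mathbb R^d$ and $z\neq0$, the bilinear form $\Gamma_Z$ vanishes on the pair
$$(u,zu,\dots,z^Lu),\qquad(u',z^{-1}u',\dots,z^{-L}u').$$
Therefore $N(z)^\top\Lambda N(1/z)=0$, where $N(z)=\sum_\tau N_\tau z^\tau$. Since $N_0$ has rank $q$, both $N(z)$ and $N(1/z)$ have rank $q$ for all but finitely many $z$. Hence $\Lambda=0$.

The generic rank $r$ therefore satisfies
$$r\le\binom{m+1}2-\binom{Ld+1}2+2Ld-\binom{q+1}2=P+(2L+1)d-\binom{q+1}2<P .$$

**Step 2: counting derivatives.** Let $\mathcal P_k$ be the space of functions of $x$ that are polynomials of degree at most $k$ in the entries of $S(x)$. By the Jacobian criterion, these entries generate an algebra of transcendence degree $r$. Its Hilbert function gives $\dim\mathcal P_k=O(k^r)$.

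For $|\alpha|\le k$, write $\partial_w^\alpha p_w=h_\alpha p_w$. Each derivative raises the degree in $S$ by at most one, so $h_\alpha\in\mathbb R[w]\otimes\mathcal P_k$. There are $\binom{k+P}P$ such multi-indices, which exceeds $\dim\mathcal P_k$ for large $k$. The $h_\alpha$ are then linearly dependent over the field $\mathbb R(w)$.

Clearing denominators gives polynomials $c_\alpha$, not all zero, with $\sum_\alpha c_\alpha h_\alpha=0$. Take $\mathcal D=\sum_\alpha c_\alpha(w)\partial_w^\alpha$. ∎

### A.2 PROOF OF THEOREM 1

It suffices to treat $\zeta=\zeta_0-1$. Let $\mathcal D^*$ be the formal adjoint of $\mathcal D$. It is nonzero and has polynomial coefficients, so some $\chi\in C_c^\infty(O)$ has $\mathcal D^*\chi\ne0$. Set $\nu=(\mathcal D^*\chi)\,dw$. Then
$$\int p_w(x)\,d\nu=\int\chi\,\mathcal Dp_w(x)\,dw=0 .$$
Thus $\nu$ is nonzero and null. Its positive and negative parts have equal mass. Normalizing them gives the required laws. ∎

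### A.3 PROOF OF COROLLARY 2.2

Sufficiency follows from Theorem 2(b). For necessity, take $\zeta=\zeta_0-1\ge1$, fix an order compatible with $\mathcal G$, and let $w_0=(c,\dots,c)$.

The operator $\mathcal D$, of order $k$ say, has nonzero top-order part at some point. We can move that point to $w_0$. Indeed, the matrices $A_0$ form the unitriangular group. Stacking the samples into $X\in\mathbb R^{\zeta\times d}$ gives $Q=\|XA_0\|_F^2$. Replacing $A_0$ by $UA_0$, for a fixed unitriangular $U$, amounts to replacing $X$ by $XU$. Every left translate of $\mathcal D$ therefore also annihilates all the functions $w\mapsto p_w(x)$.

Let $\mathcal D_0\ne0$ be the top-order part with its coefficients frozen at $w_0$. Near $w_0$, the event in the corollary is $w_0+E$ for an orthant $E$, up to a Lebesgue null set. For a test function $\chi$, put $\chi_\varepsilon(w)=\chi((w-w_0)/\varepsilon)$. As $\varepsilon\to0$,
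$$\varepsilon^{k-P}\int_{w_0+E}\mathcal D^*\chi_\varepsilon\,dw\longrightarrow(-1)^k\int_E\mathcal D_0\chi\,dw .$$
Choose $\chi=\partial_1\cdots\partial_P\chi_1$, where $\chi_1$ is a test function with $\mathcal D_0\chi_1(0)\ne0$. The limit is then $\pm\mathcal D_0\chi_1(0)\ne0$. For small $\varepsilon$, the construction of Appendix A.2 yields equivalent admissible laws that give the event different probabilities. ∎

## B THE UPPER BOUNDS

The proof has three parts. We first split a null measure by graph. We then prove the uniqueness criterion. Finally, we show that each piece vanishes.

### B.1 PROOF OF LEMMA 2 AND THEOREM 2(a)

**A splitting principle.** Fix $U\subset\{1,\dots,d\}$. Write $x=(u,v)$, where $u$ consists of the history and the coordinates of $x_1$ in $U$. Given $u$, the vector $v$ is Gaussian, with mean $m_G(u)$ linear in $u$ and covariance $C_G$. Hence
$$\int e^{s\cdot v}p_G(u,v)\,dv=h(G)e^{J_G(u,s)/2},\qquad J_G(u,s)=s^\top C_Gs+2s\cdot m_G(u)-r_G(u).$$
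Here $h>0$, the function $r_G$ is a quadratic form, and all coefficients are continuous in $G$. The densities have Gaussian decay in $v$, uniformly in $G$. By uniqueness of Laplace transforms, $\nu$ is null if and only if
$$\int h(G)e^{J_G(u,s)/2}d\nu(G)=0\quad\text{for all }(u,s).\tag{5}$$

Suppose a null measure $\nu$ is carried by two disjoint compact sets. Suppose also that, for some $(u_0,s_0)$, the map $G\mapsto J_G(u_0,s_0)$ has disjoint ranges on them. We claim that both restrictions of $\nu$ are null.

By compactness, the ranges remain disjoint for $(u,s)$ near $(u_0,s_0)$. Apply Eq (5) at $\sqrt\lambda\,(u,s)$ for all $\lambda>0$. It shows that the image of $h\nu$ under $G\mapsto J_G(u,s)$ has zero Laplace transform, and so is zero. The images of the two restrictions have disjoint supports, so each is zero. Thus each restriction satisfies Eq (5) near $(u_0,s_0)$, and everywhere by analyticity.

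**Restricting to an order.** Relabel the variables so that the given graph is compatible with the order $1,\dots,d$. For $j=1,\dots,d$, put $U=\{1,\dots,j-1\}$. Suppose inductively that $\nu$ is null and carried by regimes in which $U$ is closed under taking instantaneous parents.

Let $u_0=0$ and let $s_0$ select $X_1^j$. Then $J_G(u_0,s_0)=\operatorname{Var}(X_1^j\mid u)$. Given the history, conditioning on $X_1^U$ is the same as conditioning on $\epsilon_1^U$. The variance is therefore $1$ if all instantaneous parents of $j$ lie in $U$.

Otherwise, let $i$ be the last instantaneous parent of $j$ outside $U$, in a topological order of $G_0$. No descendant of $i$ lies in $U$. Thus the edge $i\to j$ is the only instantaneous directed path from $i$ to $j$. The coefficients of $\epsilon_1^j$ and $\epsilon_1^i$ in $X_1^j$ are $1$ and $(G_0)_{ij}$, so the variance is at least $1+\beta_0^2$.

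The splitting principle lets us restrict to the first case. After $d$ steps, we obtain a null measure: the restriction of the original $\nu$ to the regimes compatible with the order.

**Restricting to a graph.** Keep $U$ and $s_0$ as above for a given $j$. Let $w$ be the weight of a candidate edge into $j$, either lagged or from $U$. Let $u_0$ equal $\delta$ at the source of that edge and zero elsewhere. Uniformly in the remaining regimes,
$$J_G(u_0,s_0)=1+2\delta w+O(\delta^2).$$
For small $\delta$, this separates $\{w=0\}$ from $\{|w|\ge\beta_0\}$. Splitting on each candidate edge proves Lemma 2.

Null measures have total mass zero, so Theorem 2(a) follows. ∎

### B.2 PROOF OF LEMMA 3

We use two standard facts about the analytic wave front set $\mathrm{WF}_a(\nu)$ of a real distribution. This set is invariant under changing the sign of the covector.

**Fact 1** *(Sjöstrand, 1982, §6). Let $\eta_0\ne0$. Let $\psi(y;y',\eta)$ and $a(y;y',\eta)$ be complex-valued real-analytic functions near $(y_0;y_0,\eta_0)$. Assume that $a\ne0$ there and that, for some $c>0$,*
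$$\psi|_{y=y'}=0,\qquad\nabla_y\psi|_{y=y'}=-\eta,\qquad\operatorname{Im}\psi\ge c|y-y'|^2 .$$
*Let $\chi$ be a smooth cutoff with sufficiently small support, equal to one near $y_0$. Suppose that $\langle\nu,\chi ae^{i\lambda\psi}\rangle=O(e^{-\varepsilon\lambda})$ as $\lambda\to+\infty$, for some $\varepsilon>0$, uniformly for $(y',\eta)$ near $(y_0,\eta_0)$. Then $(y_0,\eta_0)\notin\mathrm{WF}_a(\nu)$.*

**Fact 2** *(Hörmander, 1990, Theorem 8.5.6). Suppose a real-valued analytic function $f$ attains its maximum over $\operatorname{supp}\nu$ at $y_0$, and $\nabla f(y_0)\ne0$. Then $(y_0,t\nabla f(y_0))\in\mathrm{WF}_a(\nu)$ for every real $t\ne0$.*

Suppose $\nu\ne0$. Let $y_0$ maximize $f(y)=x_0^\top H(y)x_0$ over its support. Put $\eta_0=-\frac12\nabla f(y_0)$, which is nonzero by Eq (4).

For each $x$, the entire function $z\mapsto\int e^{zx^\top H(y)x/2}d\nu(y)$ vanishes on the negative real axis. It therefore vanishes at $z=i\lambda$ for $\lambda>0$. Multiply this identity by
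$$\exp\big(-i\lambda x^\top H(y')x/2-\lambda|x-x'|^2/2\big)$$
and integrate over $x\in\mathbb R^n$. With $E=H(y)-H(y')$, diagonalizing $E$ evaluates the Gaussian integral and gives
$$\int a\,e^{i\lambda\psi}\,d\nu(y)=0,\qquad a=\det(I-iE)^{-1/2},\quad\psi=\tfrac12x'^\top E(I-iE)^{-1}x'.\tag{6}$$
The square root is the product of the principal roots over the eigenvalues. In particular, $a$ is analytic and $0<|a|\le1$.

At $y=y'$ we have $\psi=0$ and $\nabla_y\psi=\frac12\nabla_y(x'^\top H(y)x')$. By Eq (4), the vectors $\partial_kH(y_0)x_0$, for $1\le k\le P$, are linearly independent. Hence this gradient, as a function of $x'$, is a submersion at $(y',x')=(y_0,x_0)$. The implicit function theorem supplies an analytic $x'=x'(y',\eta)$ such that
$$x'(y_0,\eta_0)=x_0,\qquad\nabla_y\psi|_{y=y'}=-\eta .$$

Let $y$ range over a compact neighborhood of $\operatorname{supp}\nu$ in $\Omega$, and let $(y',\eta)$ be close to $(y_0,\eta_0)$. Then $E$ is bounded and $\|E\|\le C|y-y'|$. Consequently
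$$|Ex'|\ge|Ex_0|-\|E\|\,|x'-x_0|\ge\tfrac c2|y-y'| .$$
It follows that
$$\operatorname{Im}\psi=\tfrac12x'^\top E^2(I+E^2)^{-1}x'\ge c'|y-y'|^2 .$$

This bound holds on all of $\operatorname{supp}\nu$. Inserting a cutoff equal to one near $y_0$ therefore changes the integral in Eq (6) by $O(e^{-\varepsilon\lambda})$. Fact 1 gives $(y_0,\eta_0)\notin\mathrm{WF}_a(\nu)$, contradicting Fact 2. ∎

### B.3 PROOF OF THEOREM 2(b)

We may take $\zeta=d-q$ with $q=q^*$, so that $\binom{q+1}2\le d$ and $\zeta\ge1$. By Lemma 2, it suffices to show that a null measure $\nu$ carried by one graph is zero. Relabel the variables so that $A=I-G_0$ is upper unitriangular. With $\Theta=AA^\top$ and the samples stacked in $X\in\mathbb R^{\zeta\times d}$, we have $Q_G=\operatorname{tr}(X\Theta X^\top)$.

**Coordinates.** For $i<j$,
$$\Theta_{ij}=A_{ij}+\sum_{k>j}A_{ik}A_{jk}.$$
Solving from the last column backward shows that $(\Theta_{ij})_{i<j}$ are global polynomial coordinates on the unitriangular group. The same argument applies to each trailing principal submatrix. Hence $\Theta_{jj}$ is a polynomial in the entries $\Theta_{kl}$ with $j\le k<l$.

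**Flattening.** Choose an open ball in these coordinates that contains $\operatorname{supp}\nu$. For $s\ge1$, put
$$D=\operatorname{diag}(s,s^2,\dots,s^d),\qquad\tilde\Theta=D\Theta D,\qquad y=(\tilde\Theta_{kl})_{k<l}.$$
Let $\Omega$ be the image of the ball, which is convex. For $j\le k<l$, we have
$$\frac{\partial\tilde\Theta_{jj}}{\partial y_{kl}}=s^{2j-k-l}\frac{\partial\Theta_{jj}}{\partial\Theta_{kl}}=O(1/s)$$
uniformly on $\Omega$. All other such derivatives vanish. Let $Z(y)$ be the symmetric matrix with zero diagonal and off-diagonal entries $y$. Then
$$\tilde\Theta(y)-\tilde\Theta(y')=Z(y-y')+O(|y-y'|/s).\tag{7}$$
Replacing $X$ by $XD$ shows that $\int e^{-\operatorname{tr}(X\tilde\Theta X^\top)/2}d\nu=0$ for every $X$.

**Choice of the data point.** Let $N$ be a $d\times q$ matrix whose rows include all $e_k$ and all $e_k+e_l$ with $k<l\le q$. This is possible because $\binom{q+1}2\le d$. Let $X_0\in\mathbb R^{\zeta\times d}$ have the column space of $N$ as its kernel.

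If $X_0Z(y)=0$, symmetry gives $Z(y)=N\Lambda N^\top$ for a symmetric $\Lambda$. The zero diagonal forces $\Lambda_{kk}=0$ and $\Lambda_{kk}+2\Lambda_{kl}+\Lambda_{ll}=0$. Thus $\Lambda=0$, and $y\mapsto X_0Z(y)$ is injective. Injectivity is an open condition, so we may perturb $X_0$ to ensure also that $X_0^\top X_0$ is not diagonal.

Now take $s$ large. Eq (7) gives
$$\|X_0(\tilde\Theta(y)-\tilde\Theta(y'))\|_F\ge c|y-y'| .$$
Also, the gradient of $\operatorname{tr}(X_0\tilde\Theta X_0^\top)$ has entries $2(X_0^\top X_0)_{kl}+O(1/s)$, so it never vanishes on $\Omega$. Lemma 3, with $H=I_\zeta\otimes\tilde\Theta$, gives $\nu=0$. ∎

### B.4 PROOF OF THEOREM 2(c)

Put $m=(L+1)d$ and take $\zeta=m+L$. By Lemma 2, it suffices to consider a null measure $\nu$ carried by one graph. Define
$$M(z)=A(z)A(1/z)^\top=\sum_{|\tau|\le L}M_\tau z^\tau .$$
It belongs to the vector space $\mathcal M$ of such Laurent polynomials with $M_{-\tau}=M_\tau^\top$.

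Consider blocks with $x_t=0$ outside $1\le t\le m$. Every nonzero residual then lies within the block, so
$$Q_G(x)=\sum_{t,s}x_tM_{s-t}x_s^\top=:\ell_x(M).$$

**The functionals $\ell_x$ cover an open subset of $\mathcal M^*$.** Put $t_j=1+(j-1)(L+1)$. Take $x_{t_j}=e_j$ for $1\le j\le d$ and all other samples zero. We show that $x\mapsto\ell_x$ is a submersion there. Equivalently, we show that the equations
$$\sum_tx_tM_{s-t}=0,\qquad1\le s\le m,$$
force $M=0$.

The choices $s=t_j$ give $M_0=0$. For $1\le\tau\le L$, the choices $s=t_j+\tau$ give
$$(M_\tau)_{dk}=0,\qquad(M_\tau)_{jk}=-(M_{L+1-\tau})_{k,j+1}\quad(j<d).$$
Each use of the second identity raises the sum of the two matrix indices by one. Repeated use therefore reaches the first identity. Hence $M=0$.

The Laplace transform of the image of $\nu$ in $\mathcal M$ thus vanishes on an open set. That image is compactly supported, so it is zero.

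**The map $G\mapsto M$ is injective on the support.** Suppose that stable $A$ and $A'$ give the same $M$. Put $V(z)=A'(z)^{-1}A(z)$. Then $V(z)=V(1/z)^{-\top}$. By stability, the left side has no pole in $|z|\le1$. The right side has none in $|z|\ge1$, including infinity. Thus $V$ is a constant orthogonal matrix.

The two regimes have the same graph, so $V=V(0)$ is unitriangular in their common order. Hence $V=I$. A continuous injection on a compact set is a homeomorphism onto its image, and we conclude that $\nu=0$. ∎

## C ONE SERIES WITH UNKNOWN BOUNDARIES

### C.1 PROOF OF THEOREM 3(a) AND (c)

Since $L=0$, the observations are independent. We first estimate block moments without locating any change point.

**Correcting for boundaries.** Let $f_1,\dots,f_\zeta$ be continuous functions on $\mathbb R^d$, bounded by one in modulus. Put
$$\Phi(\mu)=\int\prod_{j=1}^\zeta\mathbb E_Gf_j(X)\,d\mu(G).$$
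For $\zeta\le t\le T-\zeta$, define
$$U_t=\prod_{j=1}^\zeta f_j(X_{t+j-1})+\sum_{b=2}^\zeta(b-1)\,\Delta_{t,b},$$
$$\Delta_{t,b}=\prod_{j<b}f_j(X_{t-b+j})\,\big(f_b(X_t)-f_b(X_{t+1})\big)\prod_{j>b}f_j(X_{t+1+j-b}).$$
Also write
$$m_k(t)=\prod_{j\le k}\mathbb Ef_j(X_t)\prod_{j>k}\mathbb Ef_j(X_{t+1}).$$

We have $\mathbb E\Delta_{t,b}=m_b(t)-m_{b-1}(t)$. If there is no change between $t$ and $t+1$, both sides vanish. If there is a change, the minimum duration places all the left factors in the left run and all the right factors in the right run.

The first term of $U_t$ has expectation $m_\zeta(t)$ unless its window crosses a change. A change after time $s$ is crossed by $\zeta-1$ windows, each of which crosses no other change. Their total deficit is
$$\sum_{k=1}^{\zeta-1}\big(m_\zeta(s)-m_k(s)\big)=\sum_{b=2}^\zeta(b-1)\big(m_b(s)-m_{b-1}(s)\big).$$
This is exactly the expected correction in $U_s$. Allowing for the ends of the series,
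$$\sum_t\mathbb EU_t=T\Phi(\mu_T)+O_\zeta(1).$$
The $U_t$ are bounded in terms of $\zeta$ and independent at distances greater than $2\zeta$. Thus $\hat\Phi=T^{-1}\sum_tU_t$ satisfies
$$\mathbb E|\hat\Phi-\Phi(\mu_T)|\le C_\zeta T^{-1/2}.\tag{8}$$

**Minimum distance.** Enumerate the tuples $(f_j)$ of sines and cosines with rational frequency vectors. This gives functionals $\Phi_1,\Phi_2,\dots$. Define
$$\rho(\mu,\mu')=\sum_k2^{-k}|\Phi_k(\mu)-\Phi_k(\mu')|.$$
It is weakly continuous and vanishes exactly on $\zeta$-equivalent pairs.

From a countable dense set of laws on $\mathcal W(\beta_0,\beta_1)$, choose the first $\hat\mu$ that minimizes $\sum_k2^{-k}|\Phi_k(\mu)-\hat\Phi_k|$ to within $1/T$. Eq (8) gives $\mathbb E\rho(\hat\mu,\mu_T)=O(T^{-1/2})$, uniformly over $\mathcal C_T(\zeta)$.

The space of laws is weakly compact. Hence any continuous loss that vanishes on equivalent pairs is at most $\varepsilon+C_\varepsilon\rho$, for every $\varepsilon>0$. For part (a), apply this to $W_1$, using Theorem 2(b). For part (c), apply it to the $\ell_1$ distance between graph frequencies, using Theorem 2(a). That distance is continuous because the regimes with a given graph form an open and closed subset of $\mathcal W(\beta_0,\beta_1)$. ∎

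### C.2 PROOF OF THEOREM 3(b)

Choose $w_0\in(\beta_0,\beta_1)^P$ for a complete DAG. On a small complex polydisc about $w_0$, the real part of $A_0A_0^\top$ is uniformly positive definite. Thus $\int|p_w(x)|\,dx\le C$ there.

Let $O\subset(\beta_0,\beta_1)^P$ be a real cube about $w_0$ of at most half that radius. For $w\in O$, apply Cauchy's estimate on the disc $\{w_0+z(w-w_0):|z|\le2\}$. It shows that the Taylor polynomial of total degree $k$ approximates $p_w$ to within $C2^{-k}$ in $L^1(dx)$.

Take distinct equivalent laws $\mu,\mu'$ in $O$ from Theorem 1. By Carathéodory's theorem, there are laws $\mu^{(k)},\mu'^{(k)}$ on their respective supports, with at most $\binom{k+P}P$ atoms, that match their moments through degree $k$. These converge weakly to $\mu,\mu'$. Their block distributions differ by $O(2^{-k})$ in total variation.

Set $k=\lceil2\log_2T\rceil$. Give the first $\lfloor T/\zeta\rfloor-1$ blocks of length $\zeta$ independent regimes, drawn either all from $\mu^{(k)}$ or all from $\mu'^{(k)}$. Use $w_0$ for the remaining samples. Every resulting sequence belongs to $\mathcal C_T(\zeta)$ and takes $O((\log T)^P)$ values.

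The two laws of the observed series differ by $O(T2^{-k})=o(1)$ in total variation. Empirical measures converge in expected $W_1$ uniformly over laws on a fixed compact set. Hence $\mu_T$ converges in expected $W_1$ to $\mu$ in the first experiment and to $\mu'$ in the second.

Every estimator satisfies $W_1(\hat\mu,\mu)+W_1(\hat\mu,\mu')\ge W_1(\mu,\mu')$. Averaging over the two experiments gives
$$\liminf_{T\to\infty}\mathcal R_T(\zeta)\ge\tfrac12W_1(\mu,\mu')>0 .$$
The same bound holds for the class with $O((\log T)^P)$ distinct regimes, since both experiments lie in it. ∎
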